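# Optimal posterior convergence rates of covariance-free priors for dependent normal observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing showed that a Gaussian prior recovers a mean sequence of Sobolev smoothness $\gamma$ at the minimax rate from $n$ dependent normal observations, provided all eigenvalues of the known covariance matrix are of order $1/n$. Smaller eigenvalues make the data more informative, so one may expect an upper bound on them to suffice. We determine how far this is true. Let the eigenvalues lie between $1/(\kappa_n n)$ and $1/n$. Consider arbitrary priors, which may depend on $\gamma$ and $(\kappa_n)$ but must work for every such covariance matrix. For priors that may change with $n$, we find the best rate for all $\gamma$ and $\kappa_n$. It is the minimax rate if and only if $\gamma>1/2$ or $\kappa_n$ is bounded. For a fixed prior, we characterize the attainable rates among those of regular polynomial decay. Here the minimax rate is attainable if and only if $\kappa_n$ is bounded, and with no lower bound on the eigenvalues the best rate is $n^{-(1+\gamma-\sqrt{1+\gamma^2})/2}$. Gaussian priors attain all these rates.

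## 1 Introduction

This article asks how far the posterior convergence rate theorem of Xing ([13], Section 4.2) for the infinite-dimensional normal model can be extended. The parameter $\theta=(\theta_1,\theta_2,\dots)$ belongs to $\ell_2$, and we observe
$$X^{(n)}\sim N(\theta_{(n)},\Sigma_n),\qquad \theta_{(n)}=(\theta_1,\dots,\theta_n),$$
where $\Sigma_n$ is known and positive definite. For a given $\gamma>0$, the true parameter $\theta_0$ lies in
$$H^\gamma=\Big\{\theta:\ \|\theta\|_\gamma^2:=\sum_{i\ge1}i^{2\gamma}\theta_i^2<\infty\Big\}.$$
For $1\le\kappa\le\infty$ put
$$\mathcal S_n(\kappa)=\{\Sigma:\ nI\preceq\Sigma^{-1}\preceq\kappa nI\},$$
where the second inequality is omitted if $\kappa=\infty$. The posterior $\Pi_n(\cdot|X^{(n)})$ is always computed from the correct likelihood.

Fix a sequence $\kappa_n\in[1,\infty]$. We say that Borel priors $\Pi_n$ on $\ell_2$ *attain the rate* $\varepsilon_n>0$ if
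$$\Pi_n\big(\theta:\|\theta-\theta_0\|>r_n\varepsilon_n\,\big|\,X^{(n)}\big)\longrightarrow0\quad\text{in probability}$$
for every $\theta_0\in H^\gamma$, every sequence $\Sigma_n\in\mathcal S_n(\kappa_n)$ and every $r_n\to\infty$. They attain it *almost surely* if the convergence is almost sure with $r_n$ replaced by a constant depending on $\theta_0$, whatever the joint law of $X^{(1)},X^{(2)},\dots$. The priors are thus *covariance-free*: they may depend on $\gamma$ and $(\kappa_n)$, but not on the particular matrices $\Sigma_n$.

For $\Sigma_n=I/n$, suitable priors give the minimax rate $n^{-\gamma/(2\gamma+1)}$; see Zhao [15] and Ghosal and van der Vaart [6]. Xing [13] obtained this rate, with covariance-free priors, when $\kappa_n$ is bounded. Later results for priors that do not commute with the experiment, such as those of Agapiou, Larsson and Stuart [1] and Gugushvili, van der Vaart and Yan [7], also assume two-sided norm equivalences.

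The bound on $\kappa_n$ looks like an artifact of the proofs. If $\Sigma_n\in\mathcal S_n(\infty)$, adding independent noise reproduces the experiment with covariance $I/n$, so the minimax rate does not depend on $\kappa_n$. Linear tests between Euclidean balls also keep their exponential error bounds, so the integration condition of [13] continues to hold.

We prove that the bound nevertheless cannot in general be removed, by any covariance-free prior. For $\kappa_n=\infty$ the best rates are as follows.

| | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| Estimators | $n^{-\gamma/(2\gamma+1)}$ | $n^{-1/4}$ | $n^{-\gamma/(2\gamma+1)}$ |
| Priors depending on $n$ | $n^{-\gamma/2}$ | $(\log n/n)^{1/4}$ | $n^{-\gamma/(2\gamma+1)}$ |
| A fixed prior | $n^{-(1+\gamma-\sqrt{1+\gamma^2})/2}$ | $n^{-(3-\sqrt5)/4}$ | $n^{-(1+\gamma-\sqrt{1+\gamma^2})/2}$ |

Here a rate is *best* if it is attained and no rate of smaller order is attained.

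The closest lower bounds known to us are of a different kind. Castillo [4] bounds the rate of a given Gaussian prior, and Agapiou and Wang [2] bound the rates of all Gaussian priors over certain Besov bodies. Hoffmann, Rousseau and Schmidt-Hieber [8] treat arbitrary priors, but bound the small posterior mass left outside the ball of contraction. Our bounds concern the radius of that ball. They put no restriction on the form of the prior, and they hold although the smoothness is known.

Section 2 states a general lower bound and a companion upper bound. Section 3 gives the resulting theorems for priors depending on $n$ and for fixed priors. Section 4 works out particular sequences $\kappa_n$ and shows that two features of the setting are essential. The main proofs are in the Appendix.

We write $a\lesssim b$ if $a/b$ is bounded, and $a\approx b$ if also $b\lesssim a$. Statements about sequences, including boundedness, refer to large $n$. The norm of $\ell_2$ and of Euclidean spaces is $\|\cdot\|$, the unit vectors are $e_i$, and $B_s=\{\theta\in\ell_2:\|\theta\|\le s\}$. Finally, $k_n=n^{1/(2\gamma+1)}$, so that the minimax rate is $\sqrt{k_n/n}=k_n^{-\gamma}$.

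## 2 General bounds

In this section $n$ is fixed. Call a prior $\Pi$ *$\varepsilon$-accurate at* $(\theta_0,\Sigma)$ if
$$E_{\theta_0,\Sigma}\,\Pi\big(\theta:\|\theta-\theta_0\|>\varepsilon\,\big|\,X^{(n)}\big)\le 1/20 .$$
By Markov's inequality, the closed $\varepsilon$-ball around $\theta_0$ then has posterior mass at least $1/2$ with probability at least $9/10$.

General rate theorems ask for enough prior mass in small balls. Our main tool says that a prior which is accurate for all covariance matrices cannot put much mass in very small balls.

**Proposition 1.** *There is an absolute constant $C\ge1$ with the following property. Let $a_1\ge a_2\ge\dots>0$ and $\mathcal E=\{\theta:\sum\theta_i^2/a_i^2\le1\}$. Let $n\varepsilon^2\ge1$ and $0<\delta\le\varepsilon$. Suppose that $\Pi$ is $\varepsilon$-accurate at $(\theta_0,\Sigma)$ for all $\theta_0\in\{0\}\cup(20\varepsilon e_1+\mathcal E)$ and all $\Sigma\in\mathcal S_n(\kappa)$. If integers $M,N$ satisfy*
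$$2M<N\le n,\qquad M\ge Cn\varepsilon^2,\qquad a_M\le\varepsilon,\qquad \kappa a_N^2\ge C\varepsilon^2 \tag{1}$$
*and*
$$\Pi(B_\delta)\ge e^{-M/C}\,\Pi(B_{22\varepsilon}), \tag{2}$$
*then*
$$\sum_{i=2M+1}^N a_i^2\le C\,n\varepsilon^2\,\delta^2 .$$

The idea is to add precise measurements of contrasts between $\theta_1$ and coordinates of high index. If the prior holds those coordinates too close to zero, the posterior explains the measurements by moving $\theta_1$ away from its true value. We apply this to successive blocks of coordinates, conditionally on the earlier blocks. That step lets $M$ be much larger than $n\varepsilon^2$, which is needed for fixed priors.

The upper bound is a conjugate calculation.

**Proposition 2.** *Let $\Pi=\bigotimes_i N(0,\lambda_i)$ with $\lambda_i\ge0$. Suppose that $K\ge1$, $m\ge k_n/K$, and*
$$\lambda_i+\frac1{\kappa n}\ge\frac{i^{-2\gamma}}{Km}\quad\text{for } i\le n, \tag{3}$$
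$$\sum_{i\ge1}\min\Big(\lambda_i,\frac1n\Big)\le\frac{Km}n,\qquad \lambda_i\le\frac Kn\quad\text{for } i>n. \tag{4}$$
*Then for every $\theta_0\in H^\gamma$ there is $r$, depending only on $K$ and $\|\theta_0\|_\gamma$, such that for all $\Sigma\in\mathcal S_n(\kappa)$,*
$$E_{\theta_0,\Sigma}\,\Pi\big(\theta:\|\theta-\theta_0\|>r\sqrt{m/n}\,\big|\,X^{(n)}\big)\le e^{-m}.$$

If the hypotheses hold for all large $n$ with $m=m_n$ and a fixed $K$, these expectations are summable. The rate $\sqrt{m_n/n}$ is then attained almost surely.

## 3 Optimal rate theorems

### 3.1 Priors depending on the sample size

Put $\bar\kappa_n=\min(\kappa_n,n^\gamma)$ and
$$m_n=\begin{cases}k_n,&\gamma>1/2,\\ k_n\sqrt{\log(e\bar\kappa_n)},&\gamma=1/2,\\ k_n\,\bar\kappa_n^{(1-2\gamma)/(1+2\gamma)},&\gamma<1/2.\end{cases}$$

**Theorem 1.** *Let $\gamma>0$ and $\kappa_n\in[1,\infty]$.*

(a) *If priors $\Pi_n$ attain the rate $\varepsilon_n$, then $\varepsilon_n\gtrsim\sqrt{m_n/n}$.*

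(b) *The rate $\sqrt{m_n/n}$ is attained almost surely by the priors under which the $\theta_i$ are independent $N(0,i^{-2\gamma}/m_n)$ for $i\le N_n$ and zero for $i>N_n$, where*
$$N_n=\min\big\{n,\ (\kappa_nn/m_n)^{1/(2\gamma)}\big\}. \tag{5}$$

Rescaled Gaussian priors of this type are familiar; see Knapik, van der Vaart and van Zanten [9] and Monard, Nickl and Paternain [10]. For $\gamma<1/2$ and $\kappa_n\ge n^\gamma$ the best rate is $n^{-\gamma/2}$. Birgé and Massart [3] found the same exponent for minimum contrast estimators over classes of smoothness below $1/2$.

### 3.2 Fixed priors

Now suppose that $\Pi_n=\Pi$ for all $n$. Call a continuous function $m:[1,\infty)\to[1,\infty)$ *regular* if $m(1)=1$ and, for some $0<\alpha_1\le\alpha_2<1$,
$$(y/x)^{\alpha_1}\le m(y)/m(x)\lesssim(y/x)^{\alpha_2}\qquad\text{for all }1\le x\le y. \tag{6}$$
Such a function has an increasing inverse $m^{-1}$ on $[1,\infty)$. Define $N_n$ by (5) with $m(n)$ in place of $m_n$, and put
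$$\Psi_n(m)=\max_{1\le i\le N_n}\,i^{-2\gamma}\,m^{-1}(i).$$

**Theorem 2.** *Let $\gamma>0$ and $\kappa_n\in[1,\infty]$, and let $m$ be regular. The following statements are equivalent.*

(i) *Some fixed prior attains the rate $\sqrt{m(n)/n}$.*

(ii) $\Psi_n(m)\lesssim m(n)$.

(iii) *The prior $\bigotimes_iN\big(0,1/m^{-1}(i)\big)$ attains this rate almost surely.*

So hierarchical, sparse and heavy-tailed priors reach no regular rate that a Gaussian product prior cannot reach. In the next statement the competing rate need not be regular.

**Corollary 1.** *If $m$ is regular and $\Psi_n(m)\approx m(n)$, then $\sqrt{m(n)/n}$ is the best rate for a fixed prior.*

## 4 Applications

*4.1. The minimax rate.* The first application says exactly when the covariance condition of [13] can be weakened without loss.

**Corollary 2.** *The rate $n^{-\gamma/(2\gamma+1)}$ is attained by some sequence of priors if and only if $\gamma>1/2$ or $\kappa_n$ is bounded. It is attained by some fixed prior if and only if $\kappa_n$ is bounded.*

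*Proof.* The first assertion follows from Theorem 1. For the second, take $m(x)=x^{1/(2\gamma+1)}$ in Theorem 2. Then
$$\Psi_n(m)=\lfloor N_n\rfloor\approx\min\{n,\kappa_n^{1/(2\gamma)}k_n\},$$
which is $O(k_n)$ exactly when $\kappa_n$ is bounded. ∎

*4.2. Polynomial and logarithmic condition numbers.*

**Theorem 3.** (a) *If $\kappa_n=n^\xi$ with $\xi\ge0$, the best rate for a fixed prior is $n^{-(1-b)/2}$, where*
$$b=\min\Big\{\sqrt{1+\gamma^2}-\gamma,\ \ \frac{1+\xi}{1+2\gamma(1+\xi)}\Big\}.$$
*If $\kappa_n=\infty$, the same holds with $b=\sqrt{1+\gamma^2}-\gamma$. The rate is attained by $\bigotimes_iN(0,i^{-1/b})$.*

(b) *If $\kappa_n=(\log en)^\xi$ with $\xi\ge0$, the best rate for a fixed prior is*
$$n^{-\gamma/(2\gamma+1)}(\log n)^{\xi/(2(2\gamma+1)^2)}.$$

*Proof.* (a) Take $m(x)=x^b$. Since $1/b>2\gamma$, we have $\Psi_n(m)\approx N_n^{1/b-2\gamma}=n^{\min(t_1,t_2)}$, where
$$t_1=\frac1b-2\gamma,\qquad t_2=\Big(\frac1b-2\gamma\Big)\frac{1+\xi-b}{2\gamma},$$
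and $t_2$ is omitted if $\kappa_n=\infty$. Now
$$t_1-b=\frac{1-2\gamma b-b^2}{b},\qquad t_2-b=\frac{1+\xi-b\,(1+2\gamma(1+\xi))}{2\gamma b}.$$
By the choice of $b$, both differences are nonnegative and one vanishes. Hence $\Psi_n(m)\approx n^b$, and Corollary 1 and Theorem 2 apply.

(b) Take $m(x)=x^{1/(2\gamma+1)}(\log ex)^s$ with $s=\xi/(2\gamma+1)^2$. Then
$$i^{-2\gamma}m^{-1}(i)\approx i\,(\log ei)^{-s(2\gamma+1)},\qquad N_n\approx k_n(\log n)^{s(2\gamma+2)} .$$
Hence $\Psi_n(m)\approx m(n)$, and Corollary 1 applies. ∎

For example, let $\gamma=1$. A fixed prior reaches $n^{-1/3}$ under white noise. If it must also handle every smaller covariance matrix, its best rate is $n^{-(1-1/\sqrt2)}$, roughly $n^{-0.293}$.

*4.3. Two situations without loss.* The lower bounds need both dependent observations and covariance-free priors.

First, let $\Sigma_n$ be diagonal with entries $s_i\le1/n$, and take the fixed Gaussian prior with $\lambda_i=i^{-1-2\gamma}$. The expected posterior squared error in coordinate $i\le n$ is at most
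$$\frac{\theta_{0,i}^2s_i^2}{(\lambda_i+s_i)^2}+\frac{2\lambda_is_i}{\lambda_i+s_i}.$$
This increases with $s_i$, and at $s_i=1/n$ its sum is $O(k_n/n)$. The coordinates $i>n$ contribute $O(n^{-2\gamma})$. So the minimax rate holds.

Second, let the prior depend on $\Sigma_n\in\mathcal S_n(\infty)$. We use the classical least favourable Gaussian prior (compare Pilz [11]). Put
$$\rho(A,\Lambda)=\operatorname{tr}\big[(I-A)\Lambda(I-A)^T+A\Sigma_nA^T\big].$$
The unique minimizer in $A$ is $A_\Lambda=\Lambda(\Lambda+\Sigma_n)^{-1}$. For the prior $N(0,\Lambda)$ on $\mathbb R^n$, the posterior mean is $A_\Lambda X^{(n)}$ and the posterior covariance has trace $\rho(A_\Lambda,\Lambda)$.

Let $\Lambda_*$ maximize this trace over $\Lambda\succeq0$ with $\sum i^{2\gamma}\Lambda_{ii}\le1$. Comparison with the projection on the first $\lfloor k_n\rfloor$ coordinates shows that the maximum is at most $2k_n/n$. The first-order condition at $\Lambda_*$ gives $\rho(A_{\Lambda_*},\Lambda)\le\rho(A_{\Lambda_*},\Lambda_*)$ for every admissible $\Lambda$. Taking $\Lambda$ proportional to $\theta_{0,(n)}\theta_{0,(n)}^T$ bounds the risk of the posterior mean by $O(k_n/n)$. So the minimax rate holds again.

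## 5 Appendix

**Proof of Proposition 1.** Take $C=2\cdot10^9$. Put $m=n\varepsilon^2$, $q=\lceil10^6m\rceil$ and $J=\{M+1,\dots,N\}$. Define the linear functionals
$$\tau(\theta)=\frac{\theta_1}{20\varepsilon},\qquad u_i(\theta)=\frac{\sqrt q\,\theta_i}{a_i}\quad(i\in J),$$
and write $u_S=(u_i)_{i\in S}$. Let $\bar\Pi$ be $\Pi$ conditioned on $B_{22\varepsilon}$. This ball has positive mass, by accuracy at $0$.

Let $Z\in\mathbb R^n$ and $Y\in\mathbb R^J$ be independent standard normal vectors, and put $\ell(y,v)=\exp(\langle y,v\rangle-\|v\|^2/2)$. For $S\subset J$ define
$$L_S(\theta)=\ell(Z,\sqrt n\,\theta_{(n)})\,\ell(Y_S,u_S(\theta)),\qquad D(S)=-E\log\int L_S\,d\bar\Pi .$$
The logarithm is integrable because $\bar\Pi$ has bounded support. By Jensen's inequality, $D(\emptyset)\ge0$ and $D$ is nondecreasing in $S$.

The quantity $D(S)$ is a Kullback–Leibler divergence from a Bayes mixture. Its chain rule and its upper bound by prior mass are standard; see Yang and Barron [14]. The main point here is the lower bound
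$$D(S\cup T)-D(S)\ge q/500\qquad\text{for disjoint }S,T\subset J\text{ with }|T|=q. \tag{7}$$

*Step 1: auxiliary experiments.* Fix such $S$ and $T$. For $\sigma\in\{-1,1\}^T$ or $\sigma=0$, let $\mathcal X_\sigma$ be the experiment in which
$$\sqrt n\,\theta_{(n)},\qquad u_S(\theta),\qquad u_T(\theta)-\tau(\theta)\sigma$$
are observed with independent standard normal errors. Its information matrix $Q$ is given by the quadratic form
$$n\|\theta_{(n)}\|^2+\|u_S(\theta)\|^2+\|u_T(\theta)-\tau(\theta)\sigma\|^2.$$
Since $a_N\le\varepsilon$ and $m\le q\le2\cdot10^6m$, condition (1) gives
$$nI\preceq Q\preceq\Big(n+\frac{2q}{a_N^2}+\frac q{200\varepsilon^2}\Big)I\preceq\frac{4q}{a_N^2}I\preceq\kappa nI .$$
The least squares estimator is sufficient and has law $N(\theta_{(n)},Q^{-1})$, with $Q^{-1}\in\mathcal S_n(\kappa)$. So the accuracy hypothesis applies to every $\mathcal X_\sigma$.

*Step 2: proof of (7).* Let $\mu$ be the random probability measure proportional to $L_S\,d\bar\Pi$. It depends only on $(Z,Y_S)$. Let $\sigma$ be uniform on $\{-1,1\}^T$ and independent of $(Z,Y)$. Put
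$$F(\theta)=\ell(Y_T,u_T(\theta)),\qquad G(\theta)=\ell\big(Y_T,u_T(\theta)-\tau(\theta)\sigma\big),$$
$$V=\int F\,d\mu,\qquad W=\int_{|\tau-1|\le1/20}G\,d\mu .$$
Then $EV=1$ and $D(S\cup T)-D(S)=-E\log V$. We establish four inequalities.

First, under the parameter $0$ in $\mathcal X_0$, the data have the law of $(Z,Y_S,Y_T)$ and the likelihood is proportional to $L_SF$. By accuracy at $0$,
$$V\le2\int_{B_\varepsilon}F\,d\mu\qquad\text{with probability at least }9/10. \tag{8}$$

Second, we have $\log(G/F)=\langle\sigma,\tau(u_T-Y_T)\rangle-q\tau^2/2$, and $|\tau|\le1/20$ on $B_\varepsilon$. Let $\mu'$ be the probability measure proportional to $1_{B_\varepsilon}F\,d\mu$. Jensen's inequality gives
$$\log\int\frac GF\,d\mu'\ge\Big\langle\sigma,\int\tau\,(u_T-Y_T)\,d\mu'\Big\rangle-\frac q{800}.$$
Since $\mu'$ does not involve $\sigma$, the inner product is symmetrically distributed given $(Z,Y)$. Hence
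$$\int_{B_\varepsilon}F\,d\mu\le e^{q/800}\int_{B_\varepsilon}G\,d\mu\qquad\text{with probability at least }1/2. \tag{9}$$

Third, consider
$$\theta^\sigma=20\varepsilon e_1+q^{-1/2}\sum_{i\in T}\sigma_ia_ie_i\ \in\ 20\varepsilon e_1+\mathcal E .$$
It satisfies $\|\theta^\sigma\|\le21\varepsilon$, $u_S(\theta^\sigma)=0$ and $u_T(\theta^\sigma)-\tau(\theta^\sigma)\sigma=0$. Thus, given $\sigma$, the data in $\mathcal X_\sigma$ under $\theta^\sigma$ have the law of $(Z+\sqrt n\,\theta^\sigma_{(n)},Y_S,Y_T)$. The corresponding likelihood is proportional to
$$e^{n\langle\theta^\sigma,\theta\rangle}L_S(\theta)G(\theta).$$
The closed $\varepsilon$-ball around $\theta^\sigma$ is disjoint from $B_\varepsilon$ and lies in $B_{22\varepsilon}\cap\{|\tau-1|\le1/20\}$. By accuracy at $\theta^\sigma$, it has at least as much posterior mass as $B_\varepsilon$ with probability at least $9/10$. Since $|n\langle\theta^\sigma,\theta\rangle|\le462m$ on $B_{22\varepsilon}$, we get
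$$\int_{B_\varepsilon}G\,d\mu\le e^{924m}\,W\qquad\text{with probability at least }9/10. \tag{10}$$

Fourth, let
$$\Omega=\{\|Y_T\|^2\le2q,\ \langle Y_T,\sigma\rangle\ge-q/4\}.$$
Chebyshev's inequality gives $P(\Omega^c)\le18/q$. Fix $\theta$ with $|\tau(\theta)-1|\le1/20$, and put $w=Y_T+u_T(\theta)$, which is independent of $\sigma$. The Gaussian change of measure gives
$$\begin{aligned}E[G(\theta)1_\Omega]&=P\big(\|w-\tau\sigma\|^2\le2q,\ \langle w-\tau\sigma,\sigma\rangle\ge-q/4\big)\\&\le P\big(\|w\|\le3\sqrt q,\ \langle w,\sigma\rangle\ge q/2\big)\le e^{-q/72}.\end{aligned}$$
The last step is Hoeffding's inequality, conditionally on $w$. As $\mu$ is independent of $(Y_T,\sigma)$, it follows that $E[W1_\Omega]\le e^{-q/72}$. Hence $P(W>e^{-q/80})\le18/q+e^{-q/720}$, and so
$$W\le e^{-q/80}\qquad\text{with probability at least }19/20. \tag{11}$$

With probability at least $1/4$, the inequalities (8)–(11) hold together. In that case
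$$V\le2\exp(924m+q/800-q/80)\le e^{-q/100}.$$
Since $E(\log V)_+\le EV=1$, we obtain $-E\log V\ge q/400-1\ge q/500$. This proves (7).

*Step 3: choice of coordinates.* Since $M\ge q$, repeated use of (7) shows that every $S\subset J$ with $|S|=M$ satisfies
$$D(S)\ge\lfloor M/q\rfloor\,q/500\ge M/1000. \tag{12}$$
Let $\nu$ be $\Pi$ conditioned on $B_\delta$. Put $s_i=\int\theta_i^2\,d\nu$ and $A=\sum_{i=2M+1}^Na_i^2$. Let $S$ consist of $M$ indices in $J$ with the smallest ratios $s_i/a_i^2$, and let $t$ be the largest of these $M$ ratios. Then
$$\delta^2\ge\sum_{i\in J\setminus S}s_i\ge t\sum_{i\in J\setminus S}a_i^2\ge tA .$$
By (2) we have $\bar\Pi\ge e^{-M/C}\nu$. Jensen's inequality therefore yields
$$D(S)\le\frac MC+\frac{n\delta^2}2+\frac q2\sum_{i\in S}\frac{s_i}{a_i^2}\le\frac M{2000}+\frac{qM\delta^2}{2A}.$$
Together with (12), this gives $A\le1000q\delta^2\le Cm\delta^2$. ∎

**Proof of Proposition 2.** Put $Q=\Sigma^{-1}$, $J=\{i\le n:\lambda_i>0\}$ and $\Lambda=\operatorname{diag}(\lambda_i)_{i\in J}$. The posterior of $\theta_J$ is normal, with mean $V(QX^{(n)})_J$ and covariance
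$$V=(Q_{JJ}+\Lambda^{-1})^{-1}\preceq(nI+\Lambda^{-1})^{-1}.$$
The other coordinates keep their prior law, independently of $\theta_J$. The sampling covariance of the posterior mean is $VQ_{JJ}V\preceq V$.

Draw $X^{(n)}$ under $\theta_0$, and then draw $\tilde\theta$ from the posterior. Unconditionally, $\tilde\theta$ is Gaussian in $\ell_2$. By (4), its covariance operator has trace at most $2K^2m/n$ and norm at most $2K/n$. With $\bar\theta=E\tilde\theta$, the Gaussian concentration inequality gives
$$P\Big(\|\tilde\theta-\bar\theta\|>\big(\sqrt2K+2\sqrt K\big)\sqrt{m/n}\Big)\le e^{-m}.$$

It remains to bound the bias. Among vectors $h$ supported on $J$, the vector $\bar\theta$ minimizes
$$(\theta_{0,(n)}-h)^TQ(\theta_{0,(n)}-h)+\sum_{i\in J}h_i^2/\lambda_i .$$
For $i\le n$, take $h_i=\theta_{0,i}$ if $\lambda_i\ge i^{-2\gamma}/(2Km)$, and $h_i=0$ otherwise. In the second case (3) gives $\kappa n\le2Km\,i^{2\gamma}$; in particular, this case does not occur if $\kappa=\infty$. Comparison with this $h$ yields
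$$n\|\bar\theta-\theta_{0,(n)}\|^2\le2Km\|\theta_0\|_\gamma^2 .$$
Finally, $\sum_{i>n}\theta_{0,i}^2\le n^{-2\gamma}\|\theta_0\|_\gamma^2\le(Km/n)\|\theta_0\|_\gamma^2$. The triangle inequality completes the proof. ∎

Two lemmas connect Proposition 1 with the theorems. The first passes from pointwise to uniform accuracy. Category arguments in Bayesian asymptotics go back to Freedman [5].

**Lemma 1.** *Suppose that the priors $\Pi_n$ attain the rate $\varepsilon_n$. Then there are $\theta_*\in H^\gamma$, $R>0$ and an integer $r$ such that, for all $n\ge r$, the prior $\Pi_n$ is $r\varepsilon_n$-accurate at every $(\theta_0,\Sigma)$ with $\|\theta_0-\theta_*\|_\gamma\le2R$ and $\Sigma\in\mathcal S_n(\kappa_n)$. Moreover, $n\varepsilon_n^2\gtrsim k_n$.*

*Proof.* Let $F_r$ be the set of $\theta_0\in H^\gamma$ at which $\Pi_n$ is $r\varepsilon_n$-accurate for all $n\ge r$ and all $\Sigma\in\mathcal S_n(\kappa_n)$. By Fatou's lemma, the expectation defining accuracy is lower semicontinuous in $\theta_0$. Hence $F_r$ is closed in $H^\gamma$.

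If $\theta_0$ belonged to no $F_r$, accuracy would fail along a subsequence of sample sizes, for suitable matrices and for multiples of $\varepsilon_n$ tending to infinity. This contradicts the hypothesis. Thus $H^\gamma=\bigcup_rF_r$, and by Baire's theorem some $F_r$ contains a ball.

The last assertion follows from Assouad's argument (see Tsybakov [12]). Take $\Sigma=I/n$, $k=\lfloor k_n\rfloor$, $c=\min(R,1/4)$ and
$$\theta_0=\theta_*+cn^{-1/2}\sum_{i\le k}\sigma_ie_i$$
with independent uniform signs. This point lies in the ball. Guess $\sigma_i$ by the sign of the $i$th coordinate of $\tilde\theta-\theta_*$, where $\tilde\theta$ is a posterior draw. Any guess is wrong with probability at least $P(N(0,1)>c)\ge2/5$. So, with probability at least $1/4$, more than $k/5$ guesses are wrong, and then $\|\tilde\theta-\theta_0\|^2>c^2k/(5n)$. Accuracy therefore forces $r^2\varepsilon_n^2\ge c^2k/(5n)$. ∎

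The second lemma is a form of the usual prior mass ratio argument; compare [4] and [6].

**Lemma 2.** *If $\Pi$ is $\delta$-accurate at $(0,I/n)$, then $\Pi(B_\delta)>0$ and, for all $s>0$,*
$$\Pi(B_s)\le8e^{ns^2/2}\,\Pi(B_\delta).$$

*Proof.* Positivity is immediate, and we may assume $\Pi(B_s)>0$. Let
$$L(\theta)=\exp\big(n\langle X^{(n)},\theta_{(n)}\rangle-n\|\theta_{(n)}\|^2/2\big)$$
be the likelihood ratio, and consider
$$e^{-ns^2/2}\Pi(B_s)\le\int L\,d\Pi\le2\int_{B_\delta}L\,d\Pi\le8\,\Pi(B_\delta).$$
The first inequality holds with probability at least $1/2$, by Jensen's inequality on $B_s$ and the symmetry of $X^{(n)}$. The second holds with probability at least $9/10$, by accuracy. The third holds with probability at least $3/4$, by Markov's inequality. So all three hold together with positive probability. ∎

**Proof of Theorem 1.** Substitution in (5) gives
$$N_n=\bar\kappa_nm_n\quad\text{and}\quad N_n^{1-2\gamma}=m_n^2/n\qquad\text{if }\gamma<1/2, \tag{13}$$
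$$\frac{N_n}{k_n}\le\bar\kappa_n,\quad\frac{N_n}{m_n}\ge\frac{\bar\kappa_n}{\log(e\bar\kappa_n)}\quad\text{and}\quad\log(e\bar\kappa_n)=\frac{m_n^2}n\qquad\text{if }\gamma=1/2. \tag{14}$$

(a) Apply Lemma 1. The model is translation equivariant, so after shifting the priors we may take $\theta_*=0$. We also replace $\varepsilon_n$ by $r\varepsilon_n$.

Suppose that $\eta_n=n\varepsilon_n^2/m_n\to0$ along a subsequence, to which we now restrict. Since $n\varepsilon_n^2\gtrsim k_n$, we have $m_n/k_n\to\infty$. Hence $\gamma\le1/2$ and $\bar\kappa_n\to\infty$. By (13) and (14), $N_n/m_n\to\infty$.

We apply Proposition 1 with
$$a_i=Ri^{-\gamma},\qquad\delta=\varepsilon=\varepsilon_n,\qquad M=\lceil m_n\rceil,\qquad N=\lfloor N_n\rfloor .$$
Its accuracy hypothesis holds for large $n$, because $20\varepsilon_n\le R$ eventually. Condition (1) holds because $N/M\to\infty$ and
$$n\varepsilon_n^2=o(M),\qquad a_M=o(k_n^{-\gamma})=o(\varepsilon_n),\qquad\kappa_na_N^2\ge R^2m_n/n=R^2\varepsilon_n^2/\eta_n .$$
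Condition (2) holds because Lemma 2 gives
$$\log\frac{\Pi_n(B_{22\varepsilon_n})}{\Pi_n(B_{\varepsilon_n})}\le\log8+242\,n\varepsilon_n^2=o(M).$$
Combining Proposition 1 with (13) or (14), we obtain
$$\frac{m_n^2}n\lesssim\sum_{i=2M+1}^Ni^{-2\gamma}\lesssim n\varepsilon_n^4=\eta_n^2\,\frac{m_n^2}n,$$
which is a contradiction.

(b) We check the hypotheses of Proposition 2. Clearly $m_n\ge k_n$, and (3) holds with $K=1$ by (5). Furthermore,
$$\sum_i\min(\lambda_i,1/n)\le\frac{k_n}n+\frac1{m_n}\sum_{k_n<i\le N_n}i^{-2\gamma}.$$
The last sum is $O(m_n^2/n)$. For $\gamma>1/2$ this follows from $k_n^{1-2\gamma}=k_n^2/n$, and otherwise from (13) or (14). Since $\lambda_i=0$ for $i>n$, condition (4) holds. ∎

**Proof of Theorem 2.** By (6), we have $m(n)=o(n)$ and $N_n\to\infty$. Also by (6), changing the argument of $m$ or $m^{-1}$ by a bounded factor changes its value by a bounded factor. Clearly (iii) implies (i).

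*(ii) implies (iii).* We apply Proposition 2 with $\lambda_i=1/m^{-1}(i)$ and with $m(n)$ in place of $m$. Condition (3) follows from (ii) for $i\le N_n$, and from (5) for $N_n<i\le n$.

For $i\ge m(n)$ we have $\lambda_i\le1/n$, and (6) gives $\lambda_i\lesssim n^{-1}(m(n)/i)^{1/\alpha_2}$. Since $\alpha_2<1$, condition (4) follows.

It remains to check that $m(n)\gtrsim k_n$. If $m(n)\le N_n$, then (ii) with $i=\lfloor m(n)\rfloor$ gives $n\,m(n)^{-2\gamma}\lesssim m(n)$. If $m(n)>N_n$, then (5) gives $m(n)^{2\gamma+1}>\kappa_nn\ge n$.

*(i) implies (ii).* Apply Lemma 1, shift the prior so that $\theta_*=0$, and put $\varepsilon_n=r\sqrt{m(n)/n}$. The lemma also gives $m(n)\gtrsim k_n$, and hence
$$i^{-2\gamma}m^{-1}(i)\lesssim i\qquad\text{for all }i\ge1. \tag{15}$$

We first bound the mass of small balls from below. If $l\ge2r$ is a power of two, Lemma 2 at sample size $l$ gives
$$\Pi(B_{\varepsilon_{l/2}})\le8e^{r^2m(l/2)}\,\Pi(B_{\varepsilon_l}).$$
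Iterate this inequality, using $1\le m(l/2^j)\le2^{-j\alpha_1}m(l)$. We obtain a constant $K_1$ such that
$$\Pi(B_{\varepsilon_l})\ge e^{-K_1m(l)}\qquad\text{for all powers of two }l\ge r. \tag{16}$$

Next we compare (16) with accuracy at a smaller sample size $n$. Let $K_2$ be a large constant and put $c=\min\{1,(R^2/(Cr^2))^{1/(2\gamma)}\}$. For large $n$, consider an integer $i$ with
$$K_2\,m(n)<i\le cN_n .$$
Put $N=i$ and $M=\lfloor i/3\rfloor$. Let $l$ be the largest power of two with $CK_1m(l)\le M$. Then $m(l)\approx i$ and $l\approx m^{-1}(i)$, with constants independent of $K_2$. In particular, $l/n\gtrsim K_2$ by (6).

Take $a_j=Rj^{-\gamma}$. If $K_2$ is large enough, (6) and $m(n)\gtrsim k_n$ give
$$l\ge n,\qquad\varepsilon_l\le\varepsilon_n,\qquad M\ge Cn\varepsilon_n^2,\qquad a_M\le\varepsilon_n .$$
The choice of $c$ gives $\kappa_na_N^2\ge C\varepsilon_n^2$, and (16) gives $\Pi(B_{\varepsilon_l})\ge e^{-M/C}$. Also $20\varepsilon_n\le R$ for large $n$. Thus Proposition 1 applies at sample size $n$, with $\varepsilon=\varepsilon_n$ and $\delta=\varepsilon_l$. It yields
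$$i^{1-2\gamma}\lesssim m(n)\,\frac{m(l)}l\approx m(n)\,\frac i{m^{-1}(i)},$$
that is,
$$i^{-2\gamma}m^{-1}(i)\lesssim m(n). \tag{17}$$

For $i\le K_2m(n)$, inequality (17) follows from (15). So it holds for all $i\le cN_n$. For $cN_n<i\le N_n$, it follows by comparison with $\lfloor cN_n\rfloor$. This proves (ii). ∎

**Proof of Corollary 1.** The rate is attained by Theorem 2. Suppose that a fixed prior attains a rate $\varepsilon_n$ with $\eta_n=n\varepsilon_n^2/m(n)\to0$. Put
$$\eta(x)=c\,\sup_{n\ge1}\eta_n\min\{1,(n/x)^{\alpha_1/2}\},$$
with $c$ chosen so that $\eta(1)=1$. The function $\eta$ is nonincreasing and tends to zero, while $x^{\alpha_1/2}\eta(x)$ is nondecreasing. Hence $\eta$ is continuous and $\tilde m=\eta m$ is regular.

Since $\tilde m(n)\ge cn\varepsilon_n^2$, the prior attains the rate $\sqrt{\tilde m(n)/n}$. Theorem 2 gives
$$\Psi_n(\tilde m)\lesssim\tilde m(n)=o(m(n)).$$
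But $\tilde m\le m$, so replacing $m$ by $\tilde m$ can only increase both $N_n$ and the inverse function. Therefore $\Psi_n(\tilde m)\ge\Psi_n(m)\gtrsim m(n)$, a contradiction. ∎
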